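\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\K}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Almost sure convergence without a Lyapunov gap]
{On the almost sure convergence of products of invertible matrices without a Lyapunov gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $P_n=A_1\cdots A_n$ be a product of independent, identically distributed, invertible real or complex $d\times d$ matrices with a finite exponential moment. We assume no irreducibility, no positivity and no gap between the Lyapunov exponents. We determine the smallest random subspace that attracts almost surely, faster than any power of $n$, the direction of $P_nv$ for each vector $v$ of maximal growth rate. It can be strictly smaller than the Oseledets subspace, and for each such $v$ the rate is either exponential or $\exp(-n^{1/2+o(1)})$. We deduce a necessary and sufficient condition for these directions to converge superpolynomially to a common line. For real matrices that are Zariski dense in a full block triangular group, the ratios of consecutive singular values tend to $0$ and the flag of left singular vectors converges almost surely, even when Lyapunov exponents coincide.
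\end{abstract}
\maketitle

\section*{Introduction}

Let $\K$ be $\R$ or $\mathbb C$, let $V=\K^d$ with its Euclidean norm, and let $A_1,A_2,\dots$ be independent matrices of $GL_d(\K)$ with the same law $\mu$. For the product
$$P_n=A_1\cdots A_n$$
we ask whether the direction of $P_nv$ converges almost surely, at what rate, and what is the rank of the limit points of $P_n/\|P_n\|$. Throughout the paper we put $N(g)=\max(\|g\|,\|g^{-1}\|)$ and suppose that
\begin{equation}\label{mom}
\E\,N(A_1)^\eta<\infty\quad\hbox{for some }\eta>0,
\end{equation}
which holds when $\mu$ has finite support. The singular values are denoted by $\sigma_1\ge\sigma_2\ge\cdots$ and the Lyapunov exponents by $\lambda_1\ge\lambda_2\ge\cdots$.

The classical answer, due to Furstenberg and to Guivarc'h and Raugi (see \cite{GR,BL}), concerns strongly irreducible and proximal matrices, for which $\lambda_1>\lambda_2$. Aoun and Guivarc'h \cite{AG}, then Barrientos and Malicet \cite{BM}, removed the irreducibility and kept this gap as their hypothesis. Aoun and Sert \cite{AS} classified the stationary measures without either hypothesis, under a first moment. Their theorem constrains the Ces\`aro means of the laws of the direction of $P_nv$, but does not decide almost sure convergence.

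Thomas \cite{T} studied finite sets of nonnegative $2\times2$ matrices, and found that for triangular matrices the columns can converge almost surely although $\lambda_1=\lambda_2$, at a rate that is not exponential. A related phenomenon is the local contraction of critical affine recursions. It was proved in dimension one by Babillot, Bougerol and \'Elie \cite{BBE} and by Brofferio \cite{Br}, and for a strongly irreducible and proximal linear part by Aoun, Brofferio and Peign\'e \cite{ABP}, under moment conditions weaker than (\ref{mom}). We describe this convergence without a gap for an arbitrary law satisfying (\ref{mom}).

We need some vocabulary. Let $\Gamma$ be the semigroup generated by the identity and the support of $\mu$. The Zariski closure $H$ of $\K^*\Gamma$ in $GL_d(\K)$ is a group. Let $H^\circ$ be its Zariski identity component and $\Gamma^\circ=\Gamma\cap H^\circ$. A subspace is \emph{stable} if it is $H^\circ$-invariant, or equivalently if it has finitely many images under $\Gamma$. A \emph{module} is a quotient $M=V'/V''$ of stable subspaces, with the quotient norm and the action $g\mapsto g_M$ of $H^\circ$. We write $\|g\|_M$ for $\|g_M\|$, and $\|x\|_M$ for the norm of the image of $x$ in $M$. The \emph{factors} of $M$ are the simple quotients of a composition series, counted with multiplicity.

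The exponents of $M$ are the Lyapunov exponents of the maps $V'/V''\to Q_nV'/Q_nV''$ induced by $Q_n=A_n\cdots A_1$. Let $r(M)$ be the number of them that are equal to $\lambda_1$. We call $M$ \emph{slow} if $r(M)=0$, and \emph{dominant} otherwise. A simple module $F$ is \emph{proximal} if some map of rank one is a limit of maps $tg_F$ with $t\in\K$, $g\in\Gamma^\circ$. Two simple modules $F,F'$ are \emph{resonant} if
$$\log\|g\|_F-\log\|g\|_{F'}\quad\hbox{is bounded on }\Gamma^\circ.$$
For triangular matrices this means that two diagonal entries always have the same modulus. A module is \emph{pure} if its dominant factors are all resonant with each other. Finally let

-- $L$ be the sum of the slow stable subspaces (by \cite{FK,He}, the vectors outside $L$ are those that grow at the rate $\lambda_1$);

-- $T_0$ be the sum of the pure stable subspaces;

-- $T$ be the largest stable subspace containing $T_0$ such that $T/T_0$ is slow.

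\noindent We put $p=r(T)$, so that $1\le p\le r(V)$, and $\delta(x,Z)=\dist(x,Z)/\|x\|$. The orthogonal projection on $Z$ is denoted by $\Pi_Z$.

\begin{thm}\label{main}
Under (\ref{mom}), there is a random subspace $Z\subset T$ of dimension $p$ with the following properties.

(i) For each $v\notin L$, almost surely $\delta(P_nv,Z)\to0$. The convergence is exponential if $v\in T$, and
$$\delta(P_nv,Z)=\exp\big(-n^{1/2+o(1)}\big)\quad\hbox{if }v\notin T.$$

(ii) Almost surely, every limit point of $P_n/\|P_n\|$ has its image in $Z$. If $p<r(V)$, both $\sigma_{p+1}(P_n)/\sigma_1(P_n)$ and $\|(I-\Pi_Z)P_n\|/\|P_n\|$ are almost surely $\exp(-n^{1/2+o(1)})$.

(iii) Let $Z'$ be a random subspace such that, for each $v\notin L$, $\delta(P_nv,Z')$ tends almost surely to $0$ faster than any power of $n$. Then $Z\subset Z'$ almost surely.
\end{thm}

The multiplicative ergodic theorem provides an attracting subspace of dimension $r(V)$. Theorem \ref{main} refines it whenever $p<r(V)$, and it can happen that $p=1$ and $r(V)=d$.

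\begin{cor}\label{crit}
Under (\ref{mom}), the following conditions are equivalent.

(a) There is a random line to which, for each $v\notin L$, the direction of $P_nv$ converges almost surely, faster than any power of $n$.

(b) The module $V/L$ has only one simple submodule; this submodule is proximal; and no pure submodule of $V/L$ has two dominant factors.

When no two dominant factors of $V$ are resonant, the requirement on the rate can be omitted from (a).
\end{cor}

In the next statement there is no hypothesis on the Lyapunov exponents.

\begin{cor}\label{alg}
Suppose that $\K=\R$ and that (\ref{mom}) holds.

(i) If the stable subspaces form a chain whose successive quotients are proximal and pairwise nonisomorphic, then the direction of $P_nv$ converges almost surely for each $v\ne0$. Moreover the limit points of $P_n/\|P_n\|$ have almost surely rank one and the same image.

(ii) If $H$ is the group of all invertible block upper triangular matrices of a given shape, then almost surely, for every $k<d$, the span of the first $k$ left singular vectors of $P_n$ converges and $\sigma_{k+1}(P_n)/\sigma_k(P_n)\to0$. This ratio is $\exp(-n^{1/2+o(1)})$ when $\lambda_k=\lambda_{k+1}$.
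\end{cor}

The scale $\sqrt n$ comes from the fluctuations of the diagonal blocks, as it does for Brownian motion on the triangular group \cite{BJ}. The difficulty is that, once signs are allowed, the entries of $P_n$ are sums in which the largest terms may cancel, and this has to be controlled at all large times. Proposition \ref{key} does so, with no regularity assumption on $\mu$.

After the examples of Section \ref{ex} and the estimates of Sections \ref{sing} and \ref{norms}, we treat

-- the modules that have only one simple submodule, in Section \ref{prim};

-- the general case of Theorem \ref{main}, in Section \ref{gen};

-- the two corollaries and the affine recursions, in Section \ref{rk}.

\begin{rem}\label{rem}
(i) We do not decide whether there is a further, slower convergence inside $Z$ when dominant factors are resonant. The last example of Section \ref{ex} shows that this is not determined by the support of $\mu$ and the exponents.

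(ii) Multiplying the $A_n$ by $e^{-\lambda_1}$ changes none of $H$, $L$, $T$, $p$. So in the proofs we suppose that $\lambda_1=0$.
\end{rem}

\section{Some examples with signs}\label{ex}

-- \emph{Dimension two.} Let $A_n=\left(\begin{smallmatrix}a_n&b_n\\0&1\end{smallmatrix}\right)$, where $\log|a_1|$ is centered but not almost surely zero, and the maps $x\mapsto ax+b$ have no common fixed point. Then $L=0$ and $Z=T=\K e_1$. The second column tends to this line at the rate $\exp(-n^{1/2+o(1)})$. This gives the rate in the last example of \cite[Section 1]{T}.

-- \emph{Rank one with all the exponents equal.} Let $J$ be the unipotent upper Jordan block of size $d\ge2$, let $D$ be a positive diagonal matrix with $D_{11}\ne D_{22}$, and let $\mu$ be uniform on $\{D,D^{-1},J,J^{-1}\}$. The stable subspaces are those of the standard flag, and all the exponents vanish. The only nonzero pure stable subspace is $\K e_1$, so $p=1$ and $r(V)=d$. For every $v\ne0$ the direction of $P_nv$ tends almost surely to $\K e_1$, although cancellations occur: $P_{2n}=I$ with positive probability.

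-- \emph{Resonance.} Let $d=2$, $\mu(J)=q$ and $\mu(J^{-1})=1-q$, with $0<q<1$. Here $V$ is pure and $Z=V$. The second column of $P_n$ is $(s_n,1)$, where $s_n$ is a nearest neighbour random walk. Its direction converges at the rate $1/n$ if $q\ne\frac12$, and diverges if $q=\frac12$.

\section{The singular values and the singular subspaces}\label{sing}

In Sections \ref{sing}--\ref{prim} we suppose that $H=H^\circ$. Then $\Gamma$ acts on every module, and strongly irreducibly on the simple ones. We put $Q_{j,k}=A_k\cdots A_{j+1}$, so that $Q_k=Q_{0,k}$ has the law of $P_k$. The positive constants $c,C$ may change from line to line, and never depend on the lengths of the products or on the vectors.

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-B})$ for every $B$, uniformly in the other parameters. Polynomially many such events hold simultaneously w.o.p., hence almost surely for large $n$. An estimate that is uniform in a vector applies also to a random vector independent of the matrices involved.

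A nonzero module is \emph{critical} if it has no nonzero slow submodule. We use two classical theorems.

(A) \cite{FK,He} The exponents of a module are those of its factors put together, so $r$ is additive. If $M$ is critical, every stationary measure on its projective space has exponent $\lambda_1=0$. Since limits of Ces\`aro means are stationary, it follows that $\frac1n\E\log\|Q_nx\|\to0$ uniformly on the unit sphere of $M$.

(B) \cite{GR}, \cite[Chapters 4 and 10]{BQ} The multiplicity of the top exponent of a simple module $F$ is the least rank of a nonzero limit of maps $tg_F$, $t\in\K$, $g\in\Gamma$.

By (B) and compactness, $\sigma_{r(F)}(g_F)\ge c\|g\|_F$ on $\Gamma$ if $F$ is simple and dominant. Let $M$ be dominant and $r=r(M)$. The tensor product of the $\wedge^{r(F)}g_F$ over the dominant factors $F$ of $M$ is a diagonal block of $\wedge^rg_M$. Hence
\begin{equation}\label{wedge}
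\sigma_1(g_M)\cdots\sigma_r(g_M)\ge c\prod_F\|g\|_F^{r(F)}\qquad(g\in\Gamma).
\end{equation}
Also, by (\ref{mom}) and Markov's inequality, for every small enough $c_0>0$,
\begin{equation}\label{short}
\PP\Big(\prod_{k\le c_0t}N(A_k)^2>e^t\Big)\le Ce^{-ct}\qquad(t\ge0).
\end{equation}
In the lemmas below $r=r(M)$, the singular values are taken on $M$, and $\sigma_{r+1}=0$ if $r=\dim M$. The arguments of this section are standard.

\begin{lem}\label{ld}
For each module $M$ there is $\gamma>0$ such that, for every $\e>0$, the assertions (a) and (b) hold outside an event of probability at most $Ce^{-cn}$.

(a) $\sigma_{r+1}(Q_n)\le e^{-\gamma n}$ and, if $r\ge1$, $e^{-\e n}\le\sigma_r(Q_n)\le\sigma_1(Q_n)\le e^{\e n}$.

(b) If $M$ is critical and $x\in M$ is given, $\|Q_nx\|\ge e^{-\e n}\|x\|$.

\noindent Moreover, if $M$ is critical and $M'$ is slow, then for all $n,t\ge0$ and $x\in M$,
\begin{equation}\label{slow}
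\PP\big(\|Q_n\|_{M'}\|x\|>e^t\|Q_nx\|\big)\le Ce^{-ct}.
\end{equation}
\end{lem}

\begin{proof}
For (b), choose $m$ by (A) so that $\E\log\|Q_mx\|\ge-\e m/4$ for all unit $x$. By (\ref{mom}) and Taylor's formula there is $s>0$ with $\E\|Q_mx\|^{-s}\le e^{s\e m/2}$ for all unit $x$. Iterate and apply Markov's inequality.

Next cut $Q_n$ into blocks of a fixed large length. By Chernoff's inequality, the probability that $\frac1n\log\|\wedge^kQ_n\|$ exceeds the sum of the first $k$ exponents of $M$ by $\e$ is exponentially small. By (\ref{wedge}) and (b) for the dominant factors, so is the probability that $\sigma_1\cdots\sigma_r<e^{-\e n}$. As $\e$ is arbitrary, (a) follows by taking quotients.

Finally (\ref{slow}) follows from (a) and (b) if $n\ge c_0t$, and from (\ref{short}) otherwise.
\end{proof}

\begin{lem}\label{sub}
(a) The span $U_n(M)$ of the first $r$ left singular vectors of $(P_n)_M$ converges almost surely to a subspace $U(M)$. Outside an event of probability at most $Ce^{-cn}$,
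\begin{equation}\label{U}
\dist(P_ny,U(M))\le e^{-\gamma n/4}\|y\|\quad\hbox{for all }y\in M.
\end{equation}
For submodules $M_1,M_2$ one has $U(M_1+M_2)=U(M_1)+U(M_2)$, and $U(M)\cap M_1=0$ if $M_1$ is slow, almost surely.

(b) If $M$ is critical, then for all $n,t\ge0$ and $x\in M$,
$$\PP\big(\|Q_nx\|<e^{-t}\sigma_r(Q_n)\|x\|\big)\le Ce^{-ct}.$$
\end{lem}

\begin{proof}
We may suppose that $r\ge1$, and we follow the method of \cite{R}. Let $\Pi_n$ be the orthogonal projection on the span of the first $r$ right singular vectors of $Q_n$. For a unit vector $y\in\ker\Pi_n$,
$$\sigma_r(Q_{n+1})\|\Pi_{n+1}y\|\le\|Q_{n+1}y\|\le\|A_{n+1}\|\sigma_{r+1}(Q_n).$$
The two projections have the same rank, so $\|\Pi_{n+1}-\Pi_n\|=\|\Pi_{n+1}(I-\Pi_n)\|$. By Lemma \ref{ld}, outside an event of probability at most $Ce^{-cm}$, we get $\|\Pi_n-\Pi_m\|\le e^{-\gamma m/2}$ for all $n\ge m$.

If $M$ is critical and $\|x\|=1$, we have with a similar exception
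$$\|\Pi_mx\|\ge\frac{\|Q_mx\|-\sigma_{r+1}(Q_m)}{\sigma_1(Q_m)}\ge2e^{-\gamma m/4}.$$
Then $\|Q_nx\|\ge e^{-\gamma m/4}\sigma_r(Q_n)$ for all $n\ge m$. Taking $m=\lfloor c_0t\rfloor$ with $c_0$ small, and using (\ref{short}) for $n<m$, we obtain (b).

The estimate on the projections applies also to $P_n^*=A_n^*\cdots A_1^*$, and gives the convergence of $U_n(M)$ and (\ref{U}). Every vector of $U(M)$ is a limit of vectors $P_ny_n$ with $y_n\in M$ and $\|y_n\|\le e^{o(n)}$, while by (\ref{U}) every such sequence approaches $U(M)$. Decomposing $y_n\in M_1+M_2$ gives the formula for a sum. Lifting $y_n\in M/M_1$ shows that the image of $U(M)$ in $M/M_1$ contains $U(M/M_1)$. If $M_1$ is slow, both $U(M)$ and $U(M/M_1)$ have dimension $r$, so $U(M)\cap M_1=0$.
\end{proof}

\section{The norms on the dominant factors}\label{norms}

For a dominant simple module $F$ we put $w_F(g)=\log\|g\|_F$. The next lemma says that $w_F(Q_n)$ behaves like a centered random walk. It is of the same nature as the limit theorems of \cite{BQ}; we prove the form that we need.

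\begin{lem}\label{walk}
Let $F,F'$ be dominant simple modules, and $w=w_F$.

(a) For every $a\in\Gamma$, the nonnegative variables $w(Q_n)+w(a)-w(Q_na)$ and $w(Q_n)+w(a)-w(aQ_n)$ exceed $t$ with probability at most $Ce^{-ct}$, uniformly in $a$ and $n$.

(b) $|\E w(Q_n)|\le C$, and $\E|w(Q_n)|^q\le C_qn^{q/2}$ for every $q\ge2$.

(c) Suppose that $F,F'$ are not resonant, and let $X=w_F-w_{F'}$. For large $n$, each of the events $X(Q_n)\ge c\sqrt n$ and $X(Q_n)\le-c\sqrt n$ has probability at least $c$. For every $\e>0$, almost surely,
\begin{equation}\label{max}
\max_{k\le m}X(P_k)\ge m^{1/2-\e}\quad\hbox{for all large }m.
\end{equation}
\end{lem}

\begin{proof}
(a) Apply Lemma \ref{sub}(b) to $ay$, where $y\in F$ is a unit vector with $\|ay\|=\|a\|_F$, and recall that $\sigma_{r(F)}\ge c\sigma_1$. For the second variable do the same with the adjoints, which also act strongly irreducibly.

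(b) The sequence $\E w(Q_n)$ is $o(n)$ and subadditive, and by (a) it is superadditive up to a constant. So it is bounded. Using (a) twice we get, for independent products $Q,Q'$ of any lengths,
\begin{equation}\label{cond}
|\E w(Q'aQ)-w(a)|\le C\qquad(a\in\Gamma).
\end{equation}
Thus the martingale $\E(w(Q_n)\mid A_1,\dots,A_k)$ stays within $C$ of $w(Q_k)$, and its increments are bounded by $\log N(A_k)+2C$. Burkholder's inequality gives the moments.

(c) By (\ref{cond}), for $j+l\le n$,
$$\big|\E(X(Q_n)\mid Q_{j,j+l})-\E X(Q_n)-X(Q_{j,j+l})\big|\le C.$$
Since $X$ is continuous and unbounded on $\Gamma$, we can fix $l$ with $\PP(|X(Q_l)|>C+1)>0$. The centered conditional expectations of $X(Q_n)$ with respect to $\lfloor n/l\rfloor$ disjoint blocks are its projections on mutually orthogonal subspaces of $L^2$, and their norms are bounded below. So the variance of $X(Q_n)$ is at least $cn$. With the fourth moment bound, H\"older's inequality gives $\E|X(Q_n)|\ge c\sqrt n$. As the mean is bounded, the positive and negative parts both have mean at least $c\sqrt n$. The Paley--Zygmund inequality gives the first assertion.

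For (\ref{max}) we may suppose that $\e<1$. Let $b=\lceil\log m\rceil$ and let $k$ run over the powers of $b$ in $[m^{1-\e},m]$. For large $m$ their number is between $\e\log m/(2\log b)$ and $\log m$. The variables $X(A_{k/b+1}\cdots A_k)$ are independent. So one of them is at least $c\sqrt k$, except with probability $O((\log m)^{-2})$. By (a) and (b), $X(P_k)-X(A_{k/b+1}\cdots A_k)$ has $L^6$ norm at most $C\sqrt{k/b}$, so its modulus exceeds $c\sqrt k/2$ with probability $O(b^{-3})$. Therefore
$$\PP\Big(\max_{k\le m}X(P_k)<\tfrac c2\,m^{(1-\e)/2}\Big)=O((\log m)^{-2}).$$
We conclude by the Borel--Cantelli lemma along the powers of $2$, and by monotonicity.
\end{proof}

\begin{lem}\label{size}
Let $M$ be a module with a dominant factor $S$.

(a) For every $\e>0$, w.o.p.,
$$\exp(-n^{1/2+\e})\le\sigma_r(Q_k)\le\sigma_1(Q_k)\le\exp(n^{1/2+\e})\qquad(k\le n).$$

(b) If $M$ is pure, for every $B$ there is $C$ such that, with probability at least $1-Cn^{-B}$,
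$$n^{-C}\|Q_k\|_S\le\sigma_r(Q_k)\le\sigma_1(Q_k)\le n^C\|Q_k\|_S\qquad(k\le n).$$
\end{lem}

\begin{proof}
In an orthonormal basis adapted to a composition series the matrices are block triangular. Each block of $Q_k$ is a sum of at most $Cn^d$ products of at most $2d$ terms. A term is either a diagonal block $(Q_{i,j})_F$, or an off-diagonal block of $Q_{i,j}$ with $j=i+1$. In each product the intervals $(i,j]$ partition $(0,k]$.

With probability at least $1-Cn^{-B}$, all the off-diagonal terms and all the terms with $F$ slow have norm at most $n^C\|Q_{i,j}\|_S$, by (\ref{mom}) and (\ref{slow}). Lemma \ref{walk}(b) then gives the upper bound in (a). If $M$ is pure, the terms with $F$ dominant satisfy the same bound. By Lemma \ref{walk}(a) we may also suppose that $\|Q_{i,j}\|_S\le n^C\|Q_j\|_S/\|Q_i\|_S$ for all $i\le j\le n$. The products telescope, which gives the upper bound in (b).

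Both lower bounds follow from the upper bounds, from $\sigma_r\ge\sigma_1\cdots\sigma_r/\sigma_1^{r-1}$ and from (\ref{wedge}), using Lemma \ref{walk}(b) in case (a) and resonance in case (b).
\end{proof}

\section{The case where there is only one simple submodule}\label{prim}

Call a module $M$ \emph{primary} if it has exactly one simple submodule $S$, and $S$ is dominant. All its nonzero submodules contain $S$, so they are critical and there is a largest pure submodule $T_M$. If $T_M\ne M$, then by maximality $M/T_M$ is critical and none of its simple submodules is resonant with $S$.

\begin{lem}\label{emb}
A critical module $M'$ has primary quotients $M_1,\dots,M_q$, whose simple submodules are isomorphic to submodules of $M'$, such that $M'\to\bigoplus M_i$ is injective. In particular $\|x\|_{M'}\le C\max_i\|x\|_{M_i}$.
\end{lem}

\begin{proof}
Write the sum of the simple submodules of $M'$ as $S_1\oplus\dots\oplus S_q$. Let $N_i$ be maximal among the submodules that contain $\bigoplus_{j\ne i}S_j$ but not $S_i$. Every larger submodule contains $S_i$, so $M_i=M'/N_i$ is primary. The intersection of the $N_i$ meets $\bigoplus S_j$ trivially, so it is zero.
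\end{proof}

The following proposition is the main step. It states that every vector of a primary module grows essentially at least as fast as the norm on the simple submodule.

\begin{pro}\label{key}
Let $M$ be primary, with simple submodule $S$. There is $b$ such that w.o.p., uniformly in the given vector $x\in M$,
$$\|Q_kx\|\ge e^{-(\log n)^b}\|Q_k\|_S\,\|x\|\qquad(k\le n).$$
\end{pro}

\begin{proof}
If $M$ is pure this follows from Lemmas \ref{sub}(b) and \ref{size}(b). Otherwise we use induction on the dimension. Let $M_i$ be the quotients of $M/T_M$ given by Lemma \ref{emb}. Their simple submodules $S_i$ are not resonant with $S$. Suppose that $\|x\|=1$ and that $n$ is large, and put
$$x_k=Q_kx,\qquad W_k=w_S(Q_k),\qquad\Phi_k=\log\|x_k\|-W_k.$$
We shall see that $\Phi$ loses little while $x_k$ is very close to $T_M$, and has a positive drift when it is not.

Let $y_k$ be the orthogonal projection of $x_k$ on $T_M$. Take $K=\lceil(\log n)^{b'}\rceil$ with $b'\ge2$ large enough. Then w.o.p., for all $0\le j\le k\le n$ with $k\ge1$ and all $i$,
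\begin{gather}
N(A_k)\le e^K,\label{g1}\\
\|Q_{j,k}\|_{T_M}\le e^{W_k-W_j+K},\qquad\|Q_{j,k}y_j\|\ge e^{W_k-W_j-K}\|y_j\|,\label{g2}\\
\|x_k\|_{M_i}\ge e^{-K}\|Q_{j,k}\|_{S_i}\|x_j\|_{M_i}.\label{g3}
\end{gather}
Here (\ref{g2}) comes from Lemmas \ref{sub}(b), \ref{walk}(a) and \ref{size}(b), and (\ref{g3}) is the induction hypothesis. Let $\zeta$ be the first $k$ for which one of these inequalities fails, and $\zeta=n+1$ if there is none. It is a stopping time, and $|\Phi_k-\Phi_{k-1}|\le2K$ for $k<\zeta$. We call a vector $u\in M$ \emph{active} if $\|u\|_{M/T_M}\ge e^{-8K}\|u\|$, and a time $k$ active if $x_k$ is.

\smallskip
\emph{Step 1. If $j\le k<\zeta$ and no time of $[j,k)$ is active, then $\Phi_k\ge\Phi_j-2K$.}

Suppose that $j<k$. For $j\le s<k$ we have $\|y_s\|\ge\|x_s\|/2$ and $y_{s+1}=A_{s+1}y_s+f_{s+1}$, where $f_{s+1}\in T_M$ and $\|f_{s+1}\|\le2e^{-7K}\|y_s\|$. Put $\alpha_s=e^{-W_s}\|y_s\|$. By (\ref{g1}) and (\ref{g2}), for $j<m\le k$,
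$$e^{-W_m}\|y_m-Q_{j,m}y_j\|\le e^{-W_m}\sum_{s=j}^{m-1}\|Q_{s+1,m}f_{s+1}\|\le2e^{-5K}\sum_{s=j}^{m-1}\alpha_s.$$
By induction on $m$ this gives $\alpha_m\le2e^K\alpha_j$. Hence
$$\alpha_k\ge(e^{-K}-4ne^{-4K})\alpha_j\ge\tfrac12e^{-K}\alpha_j,$$
and $\Phi_k\ge\Phi_j-K-\log4$.

\smallskip
\emph{Step 2. Two algebraic facts.}

Let $\mathcal A\subset\mathrm{End}(M)$ be the algebra spanned by $\Gamma$. It is spanned by the supports of the laws of $Q_0,\dots,Q_{j_0}$ for some $j_0$. The function $\phi\mapsto\sum_{j\le j_0}\E\min(1,\|\phi(Q_j)\|)$ is therefore positive, and continuous, on the unit sphere of the space of linear maps $\phi:\mathcal A\to M$. So there is $\kappa>0$ such that, for every such map,
\begin{equation}\label{span}
\sum_{j=0}^{j_0}\PP\big(\|\phi(Q_j)\|\ge\kappa\|\phi\|\big)\ge\kappa.
\end{equation}

Let $\mathcal J$ be the Jacobson radical of $\mathcal A$, with $\mathcal J^0=\mathcal A$, and let $\Sigma_h=\{u\in M:\mathcal J^hu=0\}$. Then $\Sigma_0=0$ and $\Sigma_d=M$, and $\Sigma_1$ is the sum of the simple submodules, that is $S$. We claim that
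\begin{equation}\label{rad}
\sup_{a\in\mathcal J^h,\ \|a\|\le1}\|gau\|\ge c\|g\|_S\dist(u,\Sigma_h)\qquad(g\in\Gamma,\ u\in\Sigma_{h+1}).
\end{equation}
Indeed $\mathcal J^hu$ is a submodule of $S$, equal to $S$ if $u\notin\Sigma_h$. So the left side is a function of $(g_S,u)\in\mathrm{End}(S)\times(\Sigma_{h+1}/\Sigma_h)$, which is continuous, homogeneous in each variable, and positive when both are nonzero. Compactness gives (\ref{rad}).

\smallskip
\emph{Step 3. The drift after an active time.}

Put $K_h=K^{5^h}$. To each active unit vector $u$ we attach an integer $\ell$ and a function $Y$ of $A_1,\dots,A_\ell$.

Choose $i$ with $\|u\|_{M_i}\ge e^{-9K}$, and put $X=w_{S_i}-w_S$ and $X^-=\max(-X,0)$. Let $h$ be the largest index with $\dist(u,\Sigma_h)\ge e^{-K_h}$, so that $0\le h<d$. The orthogonal projection $u'$ of $u$ on $\Sigma_{h+1}$ satisfies
$$\|u-u'\|<e^{-K_h^5},\qquad\dist(u',\Sigma_h)\ge\tfrac12e^{-K_h}.$$
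By (\ref{span}) for $\phi(a)=gau'$, and by (\ref{rad}), we have for every $g\in\Gamma$
$$\sum_{j=0}^{j_0}\PP\big(\|gQ_ju'\|\ge e^{-2K_h}\|g\|_S\big)\ge\kappa.$$
Let $l=K_h^3$. Multiply by $X^-(g)$ and integrate with respect to the law of $Q_l$. By Lemma \ref{walk}(c) there is $j\le j_0$ such that, with
$$\ell=j+l,\qquad R=Q_{j,\ell},\qquad G=\big\{\|Q_\ell u'\|\ge e^{-2K_h}\|R\|_S\big\},$$
we have
\begin{equation}\label{gain}
\E\big(X^-(R)\mathbf 1_G\big)\ge c\sqrt l=cK_h^{3/2}.
\end{equation}
We take the smallest possible $i$ and $j$, so that everything is measurable in $u$.

Let $\tau$ be an active time. Make this construction with $u=x_\tau/\|x_\tau\|$ and the matrices $A_{\tau+1},A_{\tau+2},\dots$, and suppose that $\tau+\ell<\zeta$. Then $W_{\tau+\ell}-W_\tau\le w_S(R)+j_0K$. By (\ref{g1}) and (\ref{g3}),
$$\|x_{\tau+\ell}\|/\|x_\tau\|\ge e^{-(j_0+10)K}\|R\|_{S_i}.$$
On $G$, since $\|R\|_S\ge e^{-K\ell}$ and $K\ell\le2K_h^4$, we also have
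$$\|x_{\tau+\ell}\|/\|x_\tau\|\ge e^{-2K_h}\|R\|_S-e^{K\ell-K_h^5}\ge\tfrac12e^{-2K_h}\|R\|_S.$$
Thus $\Phi_{\tau+\ell}-\Phi_\tau$ is at least $X(R)-CK_h$, and at least $\max(X(R),0)-CK_h$ on $G$. It is also at least $-2K\ell\ge2K-K_d$. For a suitable constant $C_1$ it follows that
\begin{equation}\label{drift}
\Phi_{\tau+\ell}-\Phi_\tau\ge2K+Y,\qquad Y=\max\big(X(R)+X^-(R)\mathbf 1_G-C_1K_h,\ -K_d\big).
\end{equation}
For fixed $u$, Lemma \ref{walk}(b) and (\ref{gain}) give $\E Y\ge cK_h^{3/2}-CK_h\ge1$ and $\E Y^2\le Cl\le K_d$. As $e^t\le1+t+t^2$ for $t\le1$, we obtain
\begin{equation}\label{exp}
\E e^{-Y/K_d}\le1.
\end{equation}

\smallskip
\emph{Step 4. Conclusion.}

Let $\tau_0$ be the first active time. Let $\tau_{m+1}$ be the first active time not less than $\tau_m+\ell$, where $\ell$ is attached to $x_{\tau_m}/\|x_{\tau_m}\|$. These stopping times may be infinite. Put $\xi_m=\exp(-\Phi_{\tau_m}/K_d)$ if $\tau_m<\zeta$, and $\xi_m=0$ otherwise. By Step 1, (\ref{drift}), (\ref{exp}) and the strong Markov property, $(\xi_m)$ is a nonnegative supermartingale, and $\xi_0\le e$. So $\PP(\sup_m\xi_m\ge e^K)\le e^{1-K}$.

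Therefore w.o.p. $\zeta=n+1$ and $\Phi_{\tau_m}\ge-KK_d$ whenever $\tau_m\le n$. On this event, Step 1 and the bound on the increments show that, for $k\le n$, we have $\Phi_k\ge-2K$ if $k<\tau_0$, and $\Phi_k\ge\Phi_{\tau_m}-K_d$ if $\tau_m\le k<\tau_{m+1}$. Hence $\Phi_k\ge-2KK_d$ for all $k\le n$, and $2KK_d$ is bounded by a power of $\log n$.
\end{proof}

We now compare the growth in $M$ and in $M/T_M$. A sequence $(\mathcal V_n)$ is \emph{admissible} if $\mathcal V_n$ is a family of at most $n$ random vectors, each of them independent of $(A_1,\dots,A_n)$. The main example is $\mathcal V_n=\{v\}$; the others serve to remove the hypothesis $H=H^\circ$.

\begin{pro}\label{gap}
Let $M$ be primary, let $(\mathcal V_n)$ be admissible in $M$, and let $0<\e<\frac12$. Almost surely, for large $n$ and all $v\in\mathcal V_n$,
$$\|P_nv\|_{M/T_M}\le\exp(-n^{1/2-\e})\,\|P_nv\|_M.$$
\end{pro}

\begin{proof}
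There is nothing to prove if $M$ is pure. Otherwise we use induction on the dimension, with $M_i$ and $S_i$ as in the preceding proof and $T_i=T_{M_i}$. Let $m=\lfloor n^{1-\e}\rfloor$ and $\rho=n^{1/2-\e/4}$, and let $K$ be a large power of $\log n$. For $k\le m$ the vector $v_k=A_{k+1}\cdots A_nv$ is independent of $P_k$, and $P_nv=P_kv_k$. Almost surely, for large $n$ and all $v\in\mathcal V_n$, $k\le m$ and $i$,
\begin{align*}
\|P_k\|_S\|v_k\|_M&\le e^K\|P_nv\|_M,&\|P_k\|_{T_i}&\le e^K\|P_k\|_{S_i},\\
\|v_k\|_{M_i/T_i}&\le e^\rho\|P_nv\|_{M_i/T_i},&\|P_k\|_{M_i}&\le e^\rho.
\end{align*}
The first line comes from Proposition \ref{key} and Lemma \ref{size}(b). The second comes from Lemma \ref{size}(a) with $m$ in place of $n$, and from Lemma \ref{sub}(b), because $M_i/T_i$ is zero or critical. Decomposing the image of $v_k$ in $M_i$ along $T_i$ and its orthogonal complement, we get
\begin{align*}
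\|P_nv\|_{M_i}&\le\|P_k\|_{T_i}\|v_k\|_M+\|P_k\|_{M_i}\|v_k\|_{M_i/T_i}\\
&\le e^{2K}\frac{\|P_k\|_{S_i}}{\|P_k\|_S}\|P_nv\|_M+e^{2\rho}\|P_nv\|_{M_i/T_i}.
\end{align*}
By the induction hypothesis, with $\e/5$ in place of $\e$, the last term is at most $\frac12\|P_nv\|_{M_i}$ for large $n$. Since the inequality holds for all $k\le m$ at once, we may choose $k$ by (\ref{max}), applied to $w_S-w_{S_i}$. This gives
$$\|P_nv\|_{M_i}\le2\exp(2K-m^{1/2-\e/4})\|P_nv\|_M.$$
As $m^{1/2-\e/4}\ge n^{1/2-3\e/4}$ for large $n$, Lemma \ref{emb} completes the proof.
\end{proof}

\section{The general case}\label{gen}

We first keep the hypothesis $H=H^\circ$ and put $Z=U(T)$. By Lemma \ref{sub} it has dimension $p$ and contains $U(T_0)$, so $Z=U(T_0)$. Notice that $V/L$ is critical, and that $V/T$ is zero or critical.

\begin{pro}\label{conn}
Suppose that $H=H^\circ$. Let $(\mathcal V_n)$ be admissible in $V$ and let $0<\e<\frac12$. Almost surely, for large $n$ and all $v\in\mathcal V_n$ outside $L$,
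$$\exp(-n^{1/2+\e})\frac{\|v\|_{V/T}}{\|v\|}\le\delta(P_nv,Z)\le\exp(-n^{1/2-\e})\frac{\|v\|}{\|v\|_{V/L}}.$$
If $v\in T$, the factor $\exp(-n^{1/2-\e})$ can be replaced by $e^{-cn}$.
\end{pro}

\begin{proof}
Since $\dist(P_nv,Z)\ge\|P_nv\|_{V/T}$, the lower bound follows from Lemmas \ref{sub}(b) and \ref{size}(a). The assertion about $v\in T$ follows from (\ref{U}) in $T$ and Lemma \ref{ld}(b) in $V/L$. For the upper bound we show that $P_nv$ approaches $T$, that it stays away from $L$, and then that it approaches $Z$.

Let $M_i$ be the primary quotients of $V/L$ given by Lemma \ref{emb}, with simple submodules $S_i$. Let $T'$ be the space of the vectors whose image in $M_i$ belongs to $T_{M_i}$ for every $i$. Given a resonance class $\chi$, let $T_\chi$ be the space of the vectors of $T'$ whose image in $M_i$ vanishes whenever $S_i\notin\chi$. Then $T_\chi/L$ embeds in $\bigoplus_{S_i\in\chi}T_{M_i}$, so $T_\chi$ is pure and contained in $T_0$. Also $T'/T_\chi$ embeds in $\bigoplus_{S_i\notin\chi}T_{M_i}$, so it has no dominant factor in $\chi$. The module $(T'+T_0)/T_0$ is a quotient of every $T'/T_\chi$, hence it is slow. Thus $T'\subset T$ and $\|x\|_{V/T}\le C\max_i\|x\|_{M_i/T_{M_i}}$. By Proposition \ref{gap}, almost surely, for large $n$ and all $v\in\mathcal V_n$,
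\begin{equation}\label{toT}
\|P_nv\|_{V/T}\le\exp(-n^{1/2-\e/4})\|P_nv\|.
\end{equation}

Next, for $x\notin L$ and $k\le n$, we have w.o.p.
\begin{equation}\label{offL}
\frac{\|Q_kx\|}{\|Q_kx\|_{V/L}}\le e^{(\log n)^2}\frac{\|x\|}{\|x\|_{V/L}}.
\end{equation}
Indeed, write $Q_jx=y_j+z_j$ with $y_j\in L$ and $z_j\perp L$. Then $y_k=Q_ky_0+\sum_{j=1}^kQ_{j,k}f_j$, where $f_j\in L$ and $\|f_j\|\le N(A_j)\|z_{j-1}\|\le N(A_j)^2\|z_j\|$. Let $t=(\log n)^2/3$. By (\ref{mom}) and (\ref{slow}), w.o.p. $N(A_j)^2\le e^t$ and $\|Q_{j,k}\|_L\|z_j\|\le e^t\|z_k\|$ for all $j\le k$. So $\|y_k\|/\|z_k\|\le e^t\|y_0\|/\|z_0\|+ne^{2t}$, which gives (\ref{offL}).

Finally let $m=\lfloor n^{1/2-\e/2}\rfloor$ and $v_m=A_{m+1}\cdots A_nv$, and let $\gamma$ be the constant of $T$. Decompose $v_m$ along $T$ and $T^\perp$. By (\ref{U}) and Lemma \ref{ld}, w.o.p.,
\begin{gather*}
\dist(P_nv,Z)\le e^{-\gamma m/4}\|v_m\|+\|P_m\|\,\|v_m\|_{V/T},\\
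\|v_m\|_{V/L}\le e^{\gamma m/8}\|P_nv\|,\qquad\|P_m\|\,\|v_m\|_{V/T}\le e^m\|P_nv\|_{V/T}.
\end{gather*}
We bound $\|v_m\|/\|v_m\|_{V/L}$ by (\ref{offL}) and use (\ref{toT}). Almost surely, for large $n$,
$$\delta(P_nv,Z)\le e^{-\gamma m/8+(\log n)^2}\frac{\|v\|}{\|v\|_{V/L}}+e^{-m},$$
and the upper bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Now $H$ is arbitrary. Let $0=t_0<t_1<\cdots$ be the times $k$ at which $P_k\in H^\circ$. They are the return times of a random walk on the finite group $H/H^\circ$, so $t_1$ has an exponential tail and $t_n/n\to\E t_1$. By the Cauchy--Schwarz inequality, $\prod_{k\le t_1}N(A_k)$ has a moment of positive order. So the independent and identically distributed matrices $A'_n=A_{t_{n-1}+1}\cdots A_{t_n}$ satisfy (\ref{mom}), and almost surely, for large $n$,
\begin{equation}\label{ret}
t_{n+1}-t_n<n,\qquad\prod_{t_n<k\le t_{n+1}}N(A_k)\le n^C.
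\end{equation}
The semigroup of $(A'_n)$ lies between $\Gamma^\circ$ and its closure, so its group is $H^\circ$ and all the previous results apply to it.

The same construction for $Q_n$ gives blocks of the same law, because a word with product in $H^\circ$ has a proper prefix with product in $H^\circ$ if and only if it has such a suffix. Hence the exponents of every module exist, and are its exponents for $(A'_n)$ divided by $\E t_1$. In particular $L$, $T$ and $p$ are the same for both sequences. We define $U(\cdot)$ and $Z=U(T)$ by means of $(A'_n)$.

Let us check that $L$ and $T$ are $\Gamma$-invariant. The identity $Q_n=Q_{1,n}A_1$ shows that $M$ and $hM$ have the same exponents for $h\in\Gamma$. If $q\ge1$ and $h^q\in H^\circ$, then $\|g\|_{hF}$ is comparable to $\|h^{q-1}gh\|_F$ uniformly in $g\in\Gamma^\circ$, and $h^{q-1}gh\in\Gamma^\circ$. So $h$ preserves resonance too, and the invariance follows.

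(i) Apply Proposition \ref{conn} to $(A'_n)$ and the admissible families
$$\mathcal V_n=\{A_{t_n+1}\cdots A_{t_n+j}v:\ 0\le j<n\}.$$
For large $n$ and $t_n\le k<t_{n+1}$ we have $P_kv=A'_1\cdots A'_nu$ with $u\in\mathcal V_n$. By (\ref{ret}), the norms of $u$ in $V$, $V/L$ and $V/T$ are those of $v$ up to factors $n^{\pm C}$. This proves (i).

(ii) Apply (i) to a basis of $V$ chosen outside $L$. This gives
$$\sigma_{p+1}(P_n)\le\|(I-\Pi_Z)P_n\|\le\exp(-n^{1/2-o(1)})\|P_n\|.$$
If $p<r(V)$, then $\sigma_{p+1}/\sigma_1\ge\sigma_{r(V)}/\sigma_1\ge\exp(-n^{1/2+o(1)})$ by Lemma \ref{size}(a) and (\ref{ret}).

(iii) Let $M$ be a pure and dominant stable subspace. It has a basis outside $L$, so the norm of $(I-\Pi_{Z'})P_{t_n}$ on $M$, divided by $\|P_{t_n}\|_M$, tends to $0$ faster than any power of $n$. By Lemma \ref{size}(b), almost surely for large $n$, every unit vector of $U_n(M)$ is $P_{t_n}y$ with $y\in M$ and $\|y\|\le n^C/\|P_{t_n}\|_M$. Hence $U(M)\subset Z'$. Since $T_0$ is a finite sum of pure subspaces, Lemma \ref{sub}(a) gives $Z=U(T_0)\subset Z'$.
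\end{proof}

\section{Convergence to a line and the rank one property}\label{rk}

\begin{proof}[Proof of Corollary \ref{crit}]
By Theorem \ref{main}, (a) means that $p=1$. The simple submodules of $V/L$ are dominant and pure, so $p=1$ implies (b), by (A) and (B). Conversely, under (b) the module $V/L$ is primary, $T_0/L$ is pure, and its only dominant factor is proximal. So $p=1$.

For the last assertion it suffices to deduce the first two conditions of (b) from convergence to a line $Z'$ at any rate. Restricting to the times $t_n$, we may suppose that $H=H^\circ$. Let $S=M/L$ be a simple submodule of $V/L$. For $v\in M\setminus L$ we have $\delta(P_nv,U(M))\to0$ by (\ref{U}) and Lemma \ref{ld}(b), so $Z'\subset U(M)$. If $M'/L$ were another simple submodule, $U(M)+U(M')=U(M+M')$ would have dimension $r(M)+r(M')$, contrary to $Z'\subset U(M)\cap U(M')$. Moreover $U(M)\cap L=0$, so $Z'$ projects on a line of $S$, which attracts each nonzero vector of $S$. Hence the limit points of the normalized products on $S$ have rank one, and $S$ is proximal.
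\end{proof}

To verify the absence of resonance we use the following form of the known principle that a proximal representation is determined by its spectral radii.

\begin{lem}\label{iso}
If $\K=\R$, two resonant proximal simple modules $F,F'$ are isomorphic.
\end{lem}

\begin{proof}
The closure of $\{(tg_F,tg_{F'}):t\in\R,\ g\in\Gamma^\circ\}$ is a semigroup on which the two components have comparable norms, hence equal spectral radii. It contains a pair $(\pi_1,\pi_1')$ with $\pi_1$ of rank one, and a pair $(\pi_2,\pi_2')$ with $\pi_2'$ of rank one. As $F$ is simple, there is $h\in\Gamma^\circ$ with $\pi=\pi_1h_F\pi_2\ne0$. Then $\pi'=\pi_1'h_{F'}\pi_2'$ is nonzero too, and both have rank one.

It follows that $|\tr(\pi g_F)|=|\tr(\pi'g_{F'})|$ on $\R^*\Gamma^\circ$. This set is Zariski dense in the irreducible variety $H^\circ$, so the two traces agree on $H^\circ$ up to a constant sign. The first has the form $g\mapsto f(g_Fu)$ with $f\in F^*$ and $u\in F$ nonzero, so its right translates span a representation isomorphic to $F$. For the same reason this representation is isomorphic to $F'$.
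\end{proof}

\begin{proof}[Proof of Corollary \ref{alg}]
(i) By Lemma \ref{iso}, condition (b) of Corollary \ref{crit} holds. So $p=1$, and Theorem \ref{main}(ii) gives the assertion on the limit points. Given $v\ne0$, let $V'$ be the smallest stable subspace containing $v$. It is $\Gamma$-invariant, being the only stable subspace of its dimension. The restricted matrices again satisfy condition (b), and $v$ lies in no proper stable subspace of $V'$. So Theorem \ref{main}(i), applied in $V'$, shows that the direction of $P_nv$ converges.

(ii) It suffices to prove that $p=1$ for the matrices $\wedge^kA_n$, and to apply Theorem \ref{main}(ii) to them. The group $H$ is Zariski connected. Let $V_1,\dots,V_m$ be the spaces of its diagonal blocks. The factors of $\wedge^kV$ are the pairwise nonisomorphic modules
$$F_{\mathbf k}=\wedge^{k_1}V_1\otimes\dots\otimes\wedge^{k_m}V_m,\qquad k_1+\dots+k_m=k.$$
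The Zariski closure of the image of $\Gamma$ in $GL(V_i)$ contains $SL(V_i)$. By the theorem of Gol'dsheid and Margulis \cite{GM}, the exponents of $V_i$ are then distinct. So each $F_{\mathbf k}$ has a simple top exponent and is proximal, and by Lemma \ref{iso} no two of them are resonant.

The factor $F_{\mathbf k}$ is dominant exactly when taking the first $k_i$ exponents of each $V_i$ yields $\lambda_1,\dots,\lambda_k$. The only freedom is the choice of the blocks that supply the exponents equal to $\lambda_k$. Let $\mathbf k^*$ be obtained by choosing the earliest possible blocks. Since $H$ contains the diagonal matrices, a stable subspace of $\wedge^kV$ is spanned by vectors $e_{i_1}\wedge\dots\wedge e_{i_k}$. Since $H$ contains the upper triangular matrices, the set of these vectors is closed under replacing an index by a smaller unused one. Hence every dominant stable subspace contains all the basis vectors of type $\mathbf k^*$. So two dominant stable subspaces have a dominant intersection, and the quotient of $\wedge^kV$ by its largest slow submodule has only one simple submodule. Thus condition (b) of Corollary \ref{crit} holds, and $p=1$.
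\end{proof}

We end with the critical affine recursions. Under a stronger moment condition than in \cite{BBE,Br,ABP}, we obtain local contraction with a rate, and the linear part may be reducible.

\begin{cor}\label{aff}
Let $x_n=a_nx_{n-1}+b_n$ in $\R^d$, where $x_0$ is fixed and the pairs $(a_n,b_n)\in GL_d(\R)\times\R^d$ are independent and identically distributed, with $\E(N(a_1)+\|b_1\|)^\eta<\infty$ for some $\eta>0$. Suppose that no proper affine subspace is invariant and that the top exponent of $(a_n)$ is zero. Suppose also that, for the sequence $(a_n)$, the function $\log\|\cdot\|_F$ is unbounded on $\Gamma^\circ$ for every dominant factor $F$ of $\R^d$. Then almost surely
$$\frac{\|a_n\cdots a_1\|}{1+\|x_n\|}=\exp\big(-n^{1/2+o(1)}\big).$$
\end{cor}

\begin{proof}
Let $V$ be the space of affine functions on $\R^d$, and $(A_nf)(x)=f(a_nx+b_n)$. The constants form a dominant line $S$. The other factors are the duals of those of the linear part, so no dominant one is resonant with $S$. (Boundedness of $\log\|\cdot\|_F$ is not affected by passing to a subgroup of finite index.)

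The sum $\Sigma$ of the simple submodules of $V$ is $H$-invariant. Averaging over $H/H^\circ$ an $H^\circ$-equivariant projection of $\Sigma$ on $S$, we find an $H$-invariant complement of $S$ in $\Sigma$. It contains no nonzero constant, so its common zeros form a nonempty invariant affine subspace. By hypothesis this subspace is $\R^d$, hence $\Sigma=S$.

Therefore $L=0$, $p=1<r(V)$ and $Z=S$. Now $\|(I-\Pi_S)P_n\|$ is comparable to $\|a_n\cdots a_1\|$, and $\|P_n\|$ is comparable to $1+\|a_n\cdots a_1\|+\|x_n\|$. The result follows from Theorem \ref{main}(ii).
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABP} R. Aoun, S. Brofferio and M. Peign\'e, \emph{Local contraction of stochastic affine recursions of $\R^d$}, arXiv:2611.08806.

\bibitem{AG} R. Aoun and Y. Guivarc'h, \emph{Random matrix products when the top Lyapunov exponent is simple}, J. Eur. Math. Soc. 22 (2020), 2135--2182.

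\bibitem{AS} R. Aoun and C. Sert, \emph{Stationary probability measures on projective spaces 2: the critical case}, arXiv:2305.02879.

\bibitem{BBE} M. Babillot, P. Bougerol and L. \'Elie, \emph{The random difference equation $X_n=A_nX_{n-1}+B_n$ in the critical case}, Ann. Probab. 25 (1997), 478--493.

\bibitem{BM} P. G. Barrientos and D. Malicet, \emph{Limit theorems for random matrix products with a simple top Lyapunov exponent}, arXiv:2610.12678.

\bibitem{BQ} Y. Benoist and J.-F. Quint, \emph{Random walks on reductive groups}, Springer, 2016.

\bibitem{BJ} P. Bougerol and T. Jeulin, \emph{Paths in Weyl chambers and random matrices}, Probab. Theory Related Fields 124 (2002), 517--543.

\bibitem{BL} P. Bougerol and J. Lacroix, \emph{Products of random matrices with applications to Schr\"odinger operators}, Birkh\"auser, 1985.

\bibitem{Br} S. Brofferio, \emph{How a centred random walk on the affine group goes to infinity}, Ann. Inst. H. Poincar\'e Probab. Statist. 39 (2003), 371--384.

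\bibitem{FK} H. Furstenberg and Y. Kifer, \emph{Random matrix products and measures on projective spaces}, Israel J. Math. 46 (1983), 12--32.

\bibitem{GM} I. Ya. Gol'dsheid and G. A. Margulis, \emph{Lyapunov indices of a product of random matrices}, Russian Math. Surveys 44 (1989), no. 5, 11--71.

\bibitem{GR} Y. Guivarc'h and A. Raugi, \emph{Fronti\`ere de Furstenberg, propri\'et\'es de contraction et th\'eor\`emes de convergence}, Z. Wahrsch. Verw. Gebiete 69 (1985), 187--242.

\bibitem{He} H. Hennion, \emph{Loi des grands nombres et perturbations pour des produits r\'eductibles de matrices al\'eatoires ind\'ependantes}, Z. Wahrsch. Verw. Gebiete 67 (1984), 265--278.

\bibitem{R} M. S. Raghunathan, \emph{A proof of Oseledec's multiplicative ergodic theorem}, Israel J. Math. 32 (1979), 356--362.

\bibitem{T} A. Thomas, \emph{Almost sure convergence of products of $2\times2$ nonnegative matrices}, arXiv:1302.4715.

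\end{thebibliography}
\end{document}
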